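# Recommending Links to Control Elections When New Links Dilute Old Ones

Claude

*Autonomous unpublished manuscript*

**Abstract:** A political campaign can widen its reach by recommending its supporters as new contacts to other voters. Analyses of this attack assume that a new link leaves the old ones untouched. However, in the weighted cascade model every edge entering a voter has probability one over her in-degree, so a new link weakens the others. We study plurality election control, with links leaving the seeds, when these probabilities are recomputed. The margin of victory, measured between expected scores, is then neither monotone nor submodular. It is NP-hard even to decide whether some set of links increases it. Nevertheless, the campaign's total gain in margin can be approximated in randomized polynomial time, for any number of candidates and any fixed $\epsilon>0$. The factor is $4/7-\epsilon$ on every network. It is $1-1/e-\epsilon$ on undirected networks and on networks in which every voter has an in-neighbor.

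**Keywords:** election control; link recommendation; weighted cascade; non-submodular optimization; approximation algorithms

## 1. Introduction

Campaigns on social media compete for attention as well as for contacts. A user who follows more accounts responds less often to each of them [1]. Hence, a party that connects a supporter to a voter opens a new channel, but also weakens the channels through which its message was already travelling.

Corò, D'Angelo and Velaj [2] introduced election control via link recommendation and gave a $\frac13(1-1/e)\approx0.21$ approximation for the margin of victory. Their analysis takes all edge probabilities as fixed before the links are chosen. Their experiments, on the other hand, use the weighted model of Kempe et al. [3], where probabilities are inverse in-degrees. The in-degrees are exactly what the manipulator changes.

In this work, we ask what happens to their problem when the weighted model is applied to the augmented network.

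### 1.1. Original Contribution

Call a non-seed voter with no in-neighbors a *source*. For the weighted model with recomputed probabilities and links leaving the seeds, we prove the following.

- **Links can hurt, but only by a constant factor.** If each source receives at most one link, adding links never lowers the probability of reaching a voter below $1-1/e$ times its previous value. The constant is optimal (Corollary 1).
- **The margin of victory of [2] is approximable without submodularity.** For any number of candidates and fixed $\epsilon$, we obtain a factor $4/7-\epsilon$ in general and $1-1/e-\epsilon$ if no source has an out-neighbor (Theorem 2). In the latter case, with two candidates, the time is also polynomial in $1/\epsilon$ (Theorem 3).
- **The part of the margin due to the links is inapproximable.** It is NP-hard to tell whether links can improve the margin by a constant factor or not at all, even with two candidates and one seed (Theorem 4). With fixed probabilities and two candidates, the greedy algorithm secures a $1-1/e-\epsilon$ fraction of the best improvement.

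## 2. Related Work

Wilder and Vorobeychik [4] introduced election control by seed selection. They obtained a factor $1-1/e$ for two candidates and $\frac13(1-1/e)$ in general. Castiglioni et al. [5] proved inapproximability results for adding edges with arbitrary endpoints.

D'Angelo et al. [6] gave a $(1-1/e-\epsilon)$-approximation for maximizing the spread with links leaving the seeds, and Chen et al. [7] made it scalable. Like [2], they allow arbitrary fixed probabilities and rely on submodularity, so their guarantees do not apply here. Ikemoto and Tsugawa [8] evaluated heuristics that add links in the weighted model to improve the rank of a node. Renormalization after adding links is standard for random walks [9], but we know of no earlier approximation guarantee for it under independent cascades.

Several of our tools are borrowed. Lu et al. [10] sandwiched a non-submodular spread between tractable functions, obtaining an instance-dependent factor. Reverse reachable sets are due to Borgs et al. [11]. Dughmi et al. [12] used concave exponential relaxations of coverage. Guessing the most valuable elements before rounding for several objectives follows Chekuri et al. [13]. Our new ingredient is a pair of bounds (Lemma 2 and Theorem 1) in which, apart from sources, a single factor $1-1/e$ pays for both dilution and rounding.

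## 3. Preliminaries

Let $G=(V,E)$ be a simple directed graph with $n$ nodes, and let $A_0\neq\emptyset$ be the set of seeds. We delete the edges entering seeds, which have no effect. Let $N(v)$ be the set of in-neighbors of $v$ and let $d_v=|N(v)|$. Throughout, $\rho=1-1/e$ and $0^0=1$.

In the Independent Cascade Model, each edge is *live* independently with its own probability, and the active nodes are those reachable from $A_0$ along live edges [3]. In the *weighted model*, edge $(u,v)$ has probability $1/d_v$.

We also need a variant of the triggering models of [3]. Let $\top$ be an extra node that is always active. Each $v\notin A_0$ independently draws a set $T_v\subseteq N(v)\cup\{\top\}$. The active nodes are those reachable from $A_0\cup\{\top\}$ along the edges $(u,v)$ with $u\in T_v$. The *failure function* of $v$ is
$$\varphi_v(K)=\mathbf P\big(T_v\cap(K\cup\{\top\})=\emptyset\big),\qquad K\subseteq N(v).$$
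The next fact is implicit in [3].

**Lemma 1.** *If the failure functions of one such model are pointwise at most those of another, then every node is at least as likely to be active in the first.*

**Proof.** It suffices to change the distribution of one set $T_v$. Fix all the others, and let $X_0\subseteq X_1$ be the active sets for $T_v=\emptyset$ and $T_v=\{\top\}$. The active set is $X_0$ with probability $\varphi_v(N(v)\cap X_0)$, and it is $X_1$ otherwise. □

## 4. Problem Statement

The manipulator adds a set $S\subseteq (A_0\times (V\setminus A_0))\setminus E$ of at most $B\ge1$ links. If $j_v$ links enter $v$, then **every edge entering $v$, old or new, has probability $1/(d_v+j_v)$.** Thus
$$\varphi_v(K)=\Big(1-\frac1{d_v+j_v}\Big)^{|K|+j_v},$$
with $\varphi_v=1$ for an unlinked source. Only the numbers $j_v$ matter.

One link makes a source surely active, so by Lemma 1 a second one is never useful. We therefore set $b_v=1$ for sources and $b_v=|A_0\setminus N(v)|$ for the other non-seed voters, whom we call *ordinary*. A *link vector* is an integer vector with $0\le j\le b$. We write $|j|=\sum_vj_v$, and $P_w(j)$ for the probability that $w$ is active.

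There are $m\ge2$ candidates, including the target $c_*$, and the election uses plurality. An active voter moves $c_*$ up by one position. For each rival $c$, let $W_c$ be the set of voters who rank $c$ first and $c_*$ second, and put
$$g_c(j)=\sum_{w\in W_c}P_w(j),\qquad g(j)=\sum_c g_c(j).$$
Let $\delta_c\geq0$ be the initial score of the strongest rival minus that of $c$. Following [2], we compare the expected score of $c_*$ with the largest expected score of a rival. The change in this difference, relative to the election without any campaign, is
$$\mathrm{MOV}(j)=\min_{c\ne c_*}\big(\delta_c+g(j)+g_c(j)\big).$$
Let $\mathrm{OPT}$ be its maximum over $|j|\le B$.

We assume that some $W_c$ is nonempty, as otherwise MOV is identically zero. At most one link suffices to reach any given voter with probability at least $1/n$. Hence $\mathrm{OPT}\ge\max_{|j|\le B}g(j)\ge1/n$.

As an example, consider the path $a\to v_1\to v_2\to v_3$ with seed $a$. Without links, $v_3$ is surely active. With either $(a,v_2)$ or $(a,v_3)$, it is active with probability $3/4$, and with both the probability is $11/16$. The first link changes the probability by $-1/4$ and the second by $-1/16$. So both monotonicity and submodularity fail.

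## 5. Approximation Result

We first bound the effect of links on one voter, then extend the bounds to the network, and finally optimize them.

### 5.1. Bounding the Effect of Dilution

**Lemma 2.** *Let $d\ge1$, $j\ge0$ and $0\le k\le d$ be integers. Put $\tau=7/12$, $D=d+j$ and $\kappa=j/(D-\tau)$. Then*
$$e^{-\kappa}\Big(1-\frac1d\Big)^k\le\Big(1-\frac1D\Big)^{k+j}\le\frac\kappa e+(1-\kappa)\Big(1-\frac1d\Big)^k .$$

**Proof.** The case $j=0$ is trivial, so let $j\ge1$. For the first inequality it suffices that $\ln\frac D{D-1}\le\frac1{D-\tau}$. For $D=2$ this reads $\ln2\le12/17$. For $D\ge3$, the inequality between the geometric and logarithmic means gives $1/\ln\frac D{D-1}\ge\sqrt{D(D-1)}\ge D-\tau$.

For the second inequality, define
$$a_r(D)=(D-\tau)\Big(e\big(1-\tfrac1D\big)^{D-r}-1\Big).$$
Since $1-\kappa=\frac{d-\tau}{D-\tau}$, the claim is $a_r(D)\le a_r(d)$ for $r=d-k$. We show that $a_r$ is nonincreasing on the integers $D\ge\max\{1,r\}$.

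*Case $r=1$.* With $s=1/D$, we have
$$e\big(1-\tfrac1D\big)^{D-1}=\exp\Big(\sum_{i\ge1}\frac{s^i}{i(i+1)}\Big)=\sum_{i\ge0}f_is^i ,$$
where $f_0=1$ and, by differentiation, $if_i=\sum_{l=1}^if_{i-l}/(l+1)$. Therefore
$$(i+1)f_{i+1}=\frac{f_i}2+\sum_{l=1}^i\frac{f_{i-l}}{l+2}\ge\Big(\frac12+\frac{2i}3\Big)f_i ,$$
which gives $f_{i+1}\ge\tau f_i$ for $i\ge1$. Hence $a_1=f_1+\sum_{i\ge1}(f_{i+1}-\tau f_i)s^i$ is nonnegative and nondecreasing in $s\in(0,1]$.

*Case $r\ge2$.* We have
$$a_r(D)=\frac D{D-1}\,a_{r-1}(D)+\frac{D-\tau}{D-1}.$$
Both fractions are positive and decreasing for $D\ge 2$. By induction, $a_r$ is nonnegative and nonincreasing.

*Case $r=0$.* First, $a_0(2)=-\frac{17}{12}(1-\frac e4)<-\frac5{12}=a_0(1)$. For real $D\ge2$, write $a_0=-(D-\tau)(1-e^{-\xi})$, where
$$\xi=D\ln\frac D{D-1}-1=\sum_{i\ge1}\frac{D^{-i}}{i+1}\ \ge\ \xi_0:=\frac3{6D-4}.$$
The bound follows from $\frac1{i+1}\ge\frac12(\frac23)^{i-1}$. Since $\xi'=\frac1D(\xi-\frac1{D-1})$, we get
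$$\begin{aligned}-e^{\xi}a_0'&=e^\xi-1+\frac{D-\tau}D\Big(\xi-\frac1{D-1}\Big)\\&\ge\xi_0+\frac{\xi_0^2}2+\frac{D-\tau}D\Big(\xi_0-\frac1{D-1}\Big)=\xi_0\,\frac{18D^2-42D+14}{36D(D-1)(3D-2)}.\end{aligned}$$
This is positive for $D\ge2$. □

For an ordinary voter $v$ and an integer $i\ge 0$, let $\kappa_v(i)=i/(d_v+i-\tau)$, and interpolate linearly between integers. This function is increasing and concave, with values in $[0,1)$.

For $R\subseteq V$ and a real vector $0\le x\le b$, define
$$M_R=\sum_{\text{ordinary }v\in R}\kappa_v(x_v),\qquad y_R=|R\cap A_0|+\sum_{\text{sources }v\in R}x_v,\qquad z_R=\max\{0,1-y_R\},$$
$$U_R(x)=1-z_R\,e^{-M_R/z_R},$$
with $U_R=1$ when $z_R=0$. The function $ze^{-M/z}$ is the perspective of $e^{-M}$, so it is jointly convex. It is also nondecreasing in $z$ and nonincreasing in $M$. Hence $U_R$ is concave and nondecreasing in $x$.

For a link vector $j$, define
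$$\Pi_R=\prod_{\text{ordinary }v\in R}(1-\kappa_v(j_v)),\qquad I_R=\min\{1,y_R\},\qquad L_R(j)=\rho(1-\Pi_R)+\Pi_RI_R .$$
Thus $I_R$ indicates whether $R$ contains a seed or a linked source. We also put $Z_R=1-\Pi_R(1-I_R)$ and $Y_R=1-\Pi_R$, so that $L_R=Z_R-Y_R/e$.

On link vectors, $U_R=1-(1-I_R)e^{-M_R}$. Moreover,
$$Y_R\le Z_R,\qquad U_R\le Z_R\le U_R/\rho,\qquad \rho Z_R\le L_R. \tag{1}$$
The middle inequalities follow from $1-e^{-M_R}\le1-\Pi_R\le\min\{1,M_R\}\le(1-e^{-M_R})/\rho$.

**Theorem 1.** *Let $R$ be the set of nodes that reach $w$, including $w$, in a random live-edge graph of the original network. For every link vector $j$,*
$$\mathbf E\,L_R(j)\le P_w(j)\le\mathbf E\,U_R(j).$$

**Proof.** Treat linked sources as seeds. For each ordinary voter $v$, let $T_v^0$ be its set of live in-neighbors in the original network, and write $\kappa_v=\kappa_v(j_v)$.

For the upper bound, add $\top$ to $T_v^0$ independently with probability $1-e^{-\kappa_v}$. The failure function is the left side of Lemma 2. Given $R$, node $w$ is active with probability $U_R(j)$. Lemma 1 gives the bound.

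For the lower bound, declare $v$ *captured* independently with probability $\kappa_v$. A captured voter takes $T_v=\{\top\}$ with probability $\rho$, and $T_v=\emptyset$ otherwise. The other voters keep $T_v^0$. The failure function is the right side of Lemma 2.

Condition on the sets $T_v^0$ and on which voters are captured. If no voter of $R$ is captured, then $w$ is active whenever $I_R=1$. Otherwise, choose a captured $v\in R$ with a shortest live path to $w$. No later node on this path is captured. So $w$ is active whenever $T_v=\{\top\}$, which has probability $\rho$. Given $R$, the first case has probability $\Pi_R$, and Lemma 1 completes the proof. □

**Corollary 1.** *For link vectors $j\le j'$ and every voter $w$, we have $P_w(j')\ge(1-1/e)P_w(j)$. The constant is optimal.*

**Proof.** By Theorem 1 and (1),
$$P_w(j')\ge\rho\,\mathbf EU_R(j')\ge\rho\,\mathbf EU_R(j)\ge\rho P_w(j).$$
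If the only in-neighbor of $w$ is a seed, then $i$ links from other seeds lower $P_w$ from $1$ to $1-(1-\frac1{i+1})^{i+1}$. This tends to $\rho$. □

### 5.2. Rounding

Let $\alpha=1-1/e$ if no source has an out-neighbor, and let $\alpha=4/7$ otherwise. The first case includes all undirected networks and all networks without sources.

To *round* $x$ means to choose each $j_v\in\{\lfloor x_v\rfloor,\lceil x_v\rceil\}$ independently, with mean $x_v$.

**Lemma 3.** *Fix any possible value of the set $R$ in Theorem 1. If $j$ is obtained by rounding $x$, then $\mathbf E\,L_R(j)\ge\alpha\,U_R(x)$.*

**Proof.** Let $M,y,z$ be the values of $M_R,y_R,z_R$ at $x$. The variables $\Pi_R$ and $I_R$ are independent, with $\mathbf E\Pi_R\le e^{-M}$ and $\mathbf EI_R\ge1-e^{-y}$. Also,
$$\mathbf EL_R=\rho-(\mathbf E\Pi_R)(\rho-\mathbf EI_R).$$
If $\mathbf EI_R\ge\rho$, then $\mathbf EL_R\ge\rho$ and we are done. Otherwise $y<1$, and
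$$\mathbf EL_R\ge\rho-e^{-M-1}(e^z-1). \tag{2}$$

Suppose that no source has an out-neighbor. Then either $y=0$, or $R$ is a single source and $M=0$. If $y=0$, the right side of (2) is $\rho(1-e^{-M})=\rho U_R$. If $M=0$, it is $1-e^{-y}\ge\rho y=\rho U_R$.

Now let $\alpha=4/7$. Put $\lambda=\alpha/\rho\in(0.9,1)$ and $s=(e-1)e^{-M/z}\le e-1$. By Jensen's inequality, $e^z-1=z\int_0^1e^{zu}\,du\le z(e-1)^z$. In view of (2), it suffices to prove
$$z(s^z-\lambda s)\le e(\rho-\alpha)=(e-1)(1-\lambda)=0.1649\ldots$$
For $s\ge1$ this follows from $s^z\le s$. For $s<1$, put $r=\sqrt s$ and use the convexity of $s^z$ in $z$.

If $z\le\frac12$, then $s^z\le1-2z+2zr$. Since $2zr-\lambda r^2\le z^2/\lambda$,
$$z(s^z-\lambda s)\le z(1-z)^2+z^3\big(\tfrac1\lambda-1\big)\le\tfrac4{27}+\tfrac1{72}<0.163 .$$
If $z\ge\frac12$, then $s^z\le(2-2z)r+(2z-1)r^2$. Since $z(2-2z)\le\frac12$,
$$z(s^z-\lambda s)\le\tfrac12(r-r^2)+(1-\lambda)r^2\le\frac1{16\lambda-8}<0.157 .\qquad\square$$

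### 5.3. The Algorithm

Let $0<\epsilon\le1/4$, and sample $N$ independent live-edge graphs of the original network. For $F\in\{L,U,Z,Y\}$, let $F_c$ be the sample average of $\sum_{w\in W_c}F_{R_w}$, where $R_w$ is the set of nodes that reach $w$. Put
$$F_*=\sum_cF_c,\qquad \mathrm{MOV}^F=\min_c(\delta_c+F_*+F_c).$$

There are at most $(n+1)^n$ link vectors, and each sampled sum lies in $[0,n]$. Take $N=\Theta(n^4\epsilon^{-2}(n\log n+\log m))$. By Hoeffding's inequality, with probability at least $1-2^{-n}$, all of $L_c,L_*,U_c,U_*$ are within $\epsilon/(2n)$ of their expectations on all link vectors. We condition on this event. Theorem 1 then gives
$$\mathrm{MOV}^L(j)-\epsilon/n\le\mathrm{MOV}(j)\le\mathrm{MOV}^U(j)+\epsilon/n. \tag{3}$$

Let $\partial_vF(j)$ be the change in $F$ caused by one more link into $v$. Both $1-Z_R$ and $1-Y_R$ are products of nonnegative, nonincreasing, convex functions of distinct coordinates. Therefore $Z_R$ and $Y_R$ have *diminishing returns*: their increments are nonnegative and nonincreasing in $j$. Let $\Phi=Z_*+Y_*$ and $t=\lceil500/\epsilon^2\rceil$.

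**Algorithm 1: RELAX-AND-ROUND**

1. Start a list with all link vectors of size at most $\min\{B,2t\}$.
2. If $B>2t$, then for each link vector $h$ with $|h|=t$ and each $\beta\in\{\partial_v\Phi(h):h_v<b_v\}$:
   - Maximize $\mathrm{MOV}^U(x)$, up to additive error $\epsilon/(2n)$, subject to $h\le x\le b$, $|x|\le B$, and $x_v=h_v$ whenever $\partial_v\Phi(h)>\beta$.
   - Round $x'=h+(1-\epsilon)(x-h)$ independently $n$ times, and add the outcomes of size at most $B$ to the list.
3. Return the listed vector that maximizes $\mathrm{MOV}^L$.

The objective in Step 2 is explicit and concave, with a polynomial Lipschitz constant. The ellipsoid method therefore solves each program in polynomial time.

**Theorem 2.** *In time $n^{O(1/\epsilon^2)}\mathrm{poly}(m)$, and with probability at least $1-2^{1-n}$, Algorithm 1 returns at most $B$ links with $\mathrm{MOV}\ge(\alpha-5\epsilon)\mathrm{OPT}$. Here $\alpha=1-1/e$ if no source has an out-neighbor, and $\alpha=4/7$ otherwise.*

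**Proof.** Let $j^*$ maximize $\mathrm{MOV}^U$ among link vectors of size at most $B$, and let $Q$ be its value. By (3), $Q\ge(1-\epsilon)\mathrm{OPT}\ge1/(2n)$. It suffices to show that the list contains a vector with $\mathrm{MOV}^L\ge\alpha(1-4\epsilon)Q$. Indeed, by (3) the output then has
$$\mathrm{MOV}\ge\big(\alpha(1-4\epsilon)(1-\epsilon)-\epsilon\big)\mathrm{OPT}\ge(\alpha-5\epsilon)\mathrm{OPT}.$$
If $|j^*|\le2t$, then $j^*$ is such a vector by (1). So assume $B\ge|j^*|>2t$.

*The right guess.* Start from $h=0$, and $t$ times increase a coordinate with $h_v<j^*_v$ that maximizes $\partial_v\Phi(h)$. Let $\beta$ be the largest increment among the coordinates that still have $h_v<j_v^*$. By diminishing returns, each step gained at least $\beta$. Using (1),
$$t\beta\le\Phi(j^*)\le2U_*(j^*)/\rho\le4Q.$$

For this pair $(h,\beta)$, the vector $j^*$ is feasible in Step 2, so $\mathrm{MOV}^U(x)\ge(1-\epsilon)Q$. Concavity and nonnegativity give $\mathrm{MOV}^U(x')\ge(1-\epsilon)^2Q$. If $j$ is a rounding of $x'$, Lemma 3 yields
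$$\mu:=\min_c\big(\delta_c+\mathbf EL_*(j)+\mathbf EL_c(j)\big)\ge\alpha(1-\epsilon)^2Q\ge Q/4 .$$
In particular, $\beta\le16\mu/t$.

*Concentration.* Let $F$ be one of $Z_c,Y_c,Z_*,Y_*$, and let $j^{(v)}$ be $j$ with coordinate $v$ replaced by $\lfloor x'_v\rfloor$. Only coordinates with $\partial_v\Phi(h)\le\beta$ are random. Diminishing returns therefore give
$$0\le F(j)-F(j^{(v)})\le\beta,\qquad\sum_v\big(F(j)-F(j^{(v)})\big)\le F(j).$$
The Efron–Stein inequality ([14], Theorem 3.1) states that $\operatorname{Var}F\le\sum_v\mathbf E(F(j)-F(j^{(v)}))^2$. Hence $\operatorname{Var}F\le\beta\,\mathbf EF$.

Since $L=Z-Y/e$ and $Y\le Z$, we obtain $\operatorname{Var}L_c\le4\beta\,\mathbf EZ_c$, and likewise for $L_*$. Summing and using $\rho\,\mathbf EZ_*\le\mathbf EL_*\le\mu$,
$$\operatorname{Var}L_*+\sum_c\operatorname{Var}L_c\le8\beta\,\mathbf EZ_*\le13\beta\mu\le208\mu^2/t .$$
By Chebyshev's inequality and a union bound, the probability that $L_*$ or some $L_c$ deviates from its mean by more than $\epsilon\mu$ is at most $208/(\epsilon^2t)$.

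*The budget.* The size $|j|$ has mean at most $B-\epsilon(B-t)$ and variance at most $B-t$. Since $B-t>t$, it exceeds $B$ with probability at most $1/(\epsilon^2t)$.

Thus, with probability above $1/2$, the rounding is feasible and satisfies
$$\mathrm{MOV}^L(j)\ge(1-2\epsilon)\mu\ge\alpha(1-4\epsilon)Q.$$
All $n$ roundings fail with probability at most $2^{-n}$. □

## 6. Improving the Running Time

When no source has an out-neighbor, a single score can be maximized without the enumeration.

**Theorem 3.** *Suppose that no source has an out-neighbor. Then the score gain $g$ can be approximated within $1-1/e-\epsilon$ in randomized time polynomial in the input size and $1/\epsilon$. The same holds for MOV with two candidates, and for the expected number of active nodes.*

**Proof.** Maximize $U_*(x)$ over $0\le x\le b$ and $|x|\le B$, up to additive error $\epsilon/n$. Rounding $x$ gives $\mathbf EZ_R\ge U_R(x)$. Indeed, equality holds if $R$ contains a seed or is a single source, and otherwise $\mathbf EZ_R=1-\mathbf E\Pi_R\ge1-e^{-M_R}$.

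Within a unit lattice cube containing $x$, the quantity $1-\mathbf EZ_R$ is a product of nonnegative, nonincreasing affine functions of distinct coordinates. Hence $\mathbf EZ_*$ is explicitly computable, and it is convex along any direction that moves mass from one coordinate to another.

We apply pipage rounding [15]: while two coordinates are fractional, move to the better endpoint in such a direction. A last fractional coordinate can be rounded up without exceeding $B$. The result $j$ has $Z_*(j)\ge U_*(x)$. By Theorem 1 and (1),
$$g(j)\ge\rho\,U_*(x)-\epsilon/n\ge(\rho-3\epsilon)\max_{|j'|\le B} g(j').$$
Rescaling $\epsilon$ gives the claim. With two candidates, $\mathrm{MOV}=2g$. If everyone ranks $c_*$ second, then $g$ is the expected number of active nodes. □

## 7. Hardness Result

MOV includes the votes that the seeds would gain without new links. We now consider the improvement $\mathrm{MOV}(j)-\mathrm{MOV}(0)$, whose relative size is reported in the experiments of [2].

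**Theorem 4.** *There is a constant $\eta>0$ for which it is NP-hard to distinguish between the following cases:*

1. *some feasible link vector has $\mathrm{MOV}(j)\ge(1+\eta)\mathrm{MOV}(0)>0$;*
2. *every link vector has $\mathrm{MOV}(j)\le\mathrm{MOV}(0)$.*

*This holds with two candidates, one seed and an unlimited budget, on acyclic networks without sources and with in-degrees at most three.*

**Proof.** There is $\gamma>0$ such that, given a cubic graph $H$ and an integer $k$, it is NP-hard to distinguish independence number at least $(1+\gamma)k$ from at most $k$ [16]. Let $H$ have $\nu$ vertices. Its independence number is at least $\nu/4$, so we may assume $\nu/4\le k\le\nu$. By taking 20 disjoint copies, we may also assume that 20 divides $\nu$ and $k$.

*Construction.* The following voters rank $c_*$ first:

- the seed $a$, and two voters $a_1,a_2$ with sole in-neighbor $a$;
- a voter $o$ with in-neighbors $a,a_1,a_2$, who is active with probability $q=19/27$;
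- a relay $r$ with sole in-neighbor $o$;
- the vertices of $H$, each with sole in-neighbor $r$.

The following voters rank $c_*$ second:

- for each vertex $u$ of $H$, sixteen voters with in-neighbors $a,u$;
- for each edge $uv$ of $H$, one voter with in-neighbors $a,u,v$;
- $T=3(123\nu-5k)/20$ voters with in-neighbors $a,o,r$.

The only available links go to $r$ and to the vertices of $H$. Note that $n=O(\nu)$.

*The objective.* Let $X_u$ indicate that $u$ is active, and put $\Gamma_{uv}=3X_u+3X_v-X_uX_v$. A voter with in-neighbors $a,u$ is active with conditional probability $\frac12+\frac14X_u$. For in-neighbors $a,u,v$, this probability is $\frac13+\frac2{27}\Gamma_{uv}$. Thus, up to a term independent of the links,
$$\mathrm{MOV}=\frac4{27}\,\mathbf E\Big[54\sum_{u\in V(H)}X_u+\sum_{uv\in E(H)}\Gamma_{uv}+T\,\Gamma_{or}\Big].$$

An unlinked voter with one in-neighbor copies the state of that neighbor. Once linked, she is active with probability $3/4$ if the neighbor is active, and $1/2$ otherwise. Hence $r$ is active with probability $p=q$ if unlinked, and $p=73/108=q-1/36$ if linked.

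A vertex $u$ of $H$ has $\mathbf EX_u=p$ if unlinked, and $\mathbf EX_u=\frac12+\frac p4$ if linked. For an edge with zero, one or two linked endpoints, $\mathbf E\Gamma_{uv}$ equals, respectively,
$$5p,\qquad5p+\big(\tfrac32-2p\big),\qquad5p+2\big(\tfrac32-2p\big)-\tfrac{4-3p}{16}.$$
Let $J$ be the set of linked vertices of $H$, and let $\ell(J)$ be the number of edges inside $J$. Since $H$ is cubic, the two sums have total expectation
$$\frac{123}2\nu p+\frac{63-93p}2|J|-\frac{4-3p}{16}\ell(J).$$

Linking $r$ lowers the first term by $41\nu/24$. It also raises $T\,\mathbf E\Gamma_{or}$ by
$$T\big(\tfrac32-2q\big)=\frac{5T}{54}=\frac{41\nu}{24}-\frac{5k}{72}.$$
Substituting the two values of $p$ gives
$$\frac{27}4\big(\mathrm{MOV}(j)-\mathrm{MOV}(0)\big)=\begin{cases}-\frac{11}9|J|-\frac{17}{144}\ell(J)&\text{if $r$ is not linked,}\\[4pt]\frac5{72}(|J|-k)-\frac{71}{576}\ell(J)&\text{if $r$ is linked.}\end{cases} \tag{4}$$

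*The gap.* Every $J$ contains an independent set of size at least $|J|-\ell(J)$. If the independence number is at most $k$, then (4) is never positive, because $\frac{71}{576}>\frac5{72}$.

If instead there is an independent set of size at least $(1+\gamma)k$, link its vertices and $r$. Then (4) is at least $5\gamma\nu/288$. Since $0<\mathrm{MOV}(0)\le2n=O(\nu)$, this is an improvement by a constant factor. □

**Corollary 2.** *Unless $\mathrm P=\mathrm{NP}$, MOV has no polynomial-time approximation scheme, and no polynomial-time algorithm guarantees any positive fraction of the best improvement.*

**Proof.** On the instances above, either algorithm would find an improving set whenever one exists. This can be checked exactly using (4). □

By (4), every single link is harmful on these instances, including those where a large set of links is profitable.

## 8. Conclusions

When the weighted model is applied to the augmented network, links can harm the campaign that recommends them, and it is NP-hard to determine whether any set of them helps. Yet this offers voters little protection. A manipulator can still obtain nearly $4/7$ of the optimal gain in margin on every network, and nearly $1-1/e$ when no source has an out-neighbor.

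The constant in Corollary 1 is optimal, but we have not shown that the approximation factors are. It remains open whether $1-1/e$ is attainable with arbitrary sources, and whether it can be exceeded without them. It would also be interesting to study voters who divide their attention unequally.
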